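# Sizing the Siamese output layer under pair label noise: the $N^{7/10}$ law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many output dimensions a Siamese network uses when its pair labels are noisy. We consider $N$ images, a random similarity graph of density $\rho\ge N^{-3/7+\varepsilon_0}$, and branches wide enough to place the images freely. With clean labels or Single Label Noise, one dimension suffices to minimize the contrastive loss. With Pair Label Noise, the expected loss is minimized only in dimension $N-1$. We prove that the training loss selects a third value, $r\sim c_*\rho^{3/10}N^{7/10}$, with an explicit constant $c_*$. We determine the optimal loss as a function of the output dimension and show that it has a third-order transition at $r$. We also determine the limiting within-class spectrum of every global minimizer. In a wide output layer, the within-class coordinates are asymptotically the leading eigenvectors of the label noise, with soft-thresholded weights.

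## 1 Introduction

In classification, the size of the output layer is set by the number of classes. In similarity learning it is a free choice, since a Siamese Neural Network (SNN) reports only the distance between two embeddings. Fonseca and Guidetti [1] name this freedom as an obstacle to an analytic theory of SNNs.

Their paper compares two kinds of noise. Single Label Noise (SLN) corrupts the class of an image before pairs are formed, so the pair labels still describe a partition. Pair Label Noise (PLN) corrupts each pair independently. On a dense similarity graph, PLN produces contradictory labels and a training error that does not vanish as the network grows. They call this Density-Induced Break of Similarity (DIBS).

This raises a question about the output layer: *when the labels cannot be reconciled, how many dimensions does the contrastive loss use?* Under SLN, the noisy classes can be placed at the integers on a line, at zero loss. Under PLN, one might expect either a low-dimensional embedding of the true classes or an embedding that fills all available dimensions. Neither occurs. Our results are the following.

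- There is a critical output dimension $r\sim c_*\rho^{3/10}N^{7/10}$. Below $r$, widening the output layer lowers the optimal loss according to an explicit curve. Above $r$, the curve is flat.
- In a wide output layer, every global minimizer spreads its within-class variance over $r$ directions. The $i$-th direction has variance asymptotically proportional to $1-(i/r)^{2/3}$.
- These directions are the top eigenvectors of a matrix built from the label noise.
- The learned distances approach their ideal values with mean squared error of order $1/r$, and we find the constant. Even when every pair is labeled, the rate is $N^{-7/10}$.

### 1.1 Related work

Neural collapse [3] is commonly analyzed by treating the embeddings as free variables [4], as we do here. With clean labels, the supervised contrastive loss collapses each class to a point [5]. Nguyen et al. [6] model how memorizing wrong class labels dilates a class. Le and Odobez [7] study the noise tolerance of embedding losses through the expected risk. These works do not determine the dimension that noisy pairs create.

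Another line of work bounds the dimension needed to satisfy distance comparisons [8, 9]. For minimizing our loss, the Barvinok–Pataki bound [10] gives a minimizer of rank $O(N\sqrt\rho)$. For MaxCut-type semidefinite programs, restricting the rank to $D$ costs a relative error $O(1/D)$ [11]. Neither result locates the dimension at which the gains stop.

The contrastive loss is close to the raw stress of multidimensional scaling, where the dimension of the unconstrained minimizer is called the Gower rank [12]. Nearly constant dissimilarities are known to produce simplices and spheres [13, 14], and the semicircle law has been used to analyze classical scaling of random dissimilarities [15]. To our knowledge, no growth law for the effective dimension of a stress or contrastive minimizer under random noise was known.

Our main external input is the local law of Hwang, Lee and Yang [16]. Lemma 2(ii) below is a weak form of eigenstate thermalization [17]. Lemma 4 is an "optimistic rate" bound in the spirit of [18], proved by random projection [19].

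## 2 Dataset construction

**Similarity graph.** There are $N$ images in $k\ge2$ classes of equal size. Fix $a\ge b>0$ with $a/k+b(k-1)/k=1$. Each pair $uv$ enters the training set independently with probability $\rho_{uv}$. This probability is $a\rho$ within a class and $b\rho$ across classes, so $\rho$ is asymptotically the graph density of [1].

The choice $a=b=1$ samples pairs uniformly. The choice $a=k/2$ balances similar and different pairs, as in [1]. We let $N\to\infty$ and assume, for a fixed $\varepsilon_0>0$, that
$$N^{-3/7+\varepsilon_0}\le\rho\le 1/a .\tag{1}$$

**Noise introduction.** Each label is flipped independently with a fixed probability $P\in(0,1/2)$. This is PLN with effective noise $P$. Let $E_+$ and $E_-$ be the pairs labeled similar and different. A training pair lies in $E_-$ with probability
$$p_{uv}=\begin{cases}P&\text{if }u,v\text{ are in the same class (including }u=v),\\ 1-P&\text{otherwise.}\end{cases}$$

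We record the noise in a symmetric matrix $W$. Set $W_{uv}=1$ on $E_+$, $W_{uv}=1-1/p_{uv}$ on $E_-$, and $W_{uv}=0$ elsewhere. Its entries above the diagonal are independent and centered. In every row, their variances add up to
$$\sigma^2=\sum_{v\ne u}\rho_{uv}\frac{1-p_{uv}}{p_{uv}} .$$

### 2.1 Training setup

Sufficiently wide branches can send $N$ distinct images to arbitrary points $z_1,\dots,z_N\in\mathbb R^D$. We therefore minimize directly over these points. With $d_{uv}=|z_u-z_v|$, the contrastive loss [2] with unit margin is
$$L(z)=\sum_{uv\in E_+}d_{uv}^2+\sum_{uv\in E_-}(1-d_{uv})_+^2 .$$
As in [1], a pair is predicted to be similar when $d_{uv}<1/2$.

The expected loss is minimized exactly when $d_{uv}=p_{uv}$ for all $u\neq v$. These distances are realized by the Gram matrix
$$\tfrac{P^2}{2}I+\tfrac{1-2P}{2}\,\mathbf 1[\text{same class}],$$
which is positive definite. They therefore require dimension $N-1$. We denote the training loss of this ideal configuration by
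$$L^\circ=\sum_{E_+}p_{uv}^2+\sum_{E_-}(1-p_{uv})^2 .$$

Let $X$ be the Gram matrix of the vectors obtained by subtracting from each $z_u$ the mean of its class. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $X/N$. The nonzero ones are those of the within-class covariance matrix.

## 3 Results

**The critical dimension.** Put
$$U=\frac{a}{kP^2}+\frac{b(k-1)}{k(1-P)^2},\qquad V=\frac{a(1-P)}{kP}+\frac{b(k-1)P}{k(1-P)} .$$
Then $\sigma^2\sim V\rho N$. Define
$$r=\Big(\frac{5UP^2\rho N}{4\sigma}\Big)^{3/5}\Big(\frac{2N}{3\pi}\Big)^{2/5}\sim c_*\,\rho^{3/10}N^{7/10},\qquad c_*=\Big(\frac{5UP^2}{4\sqrt V}\Big)^{3/5}\Big(\frac2{3\pi}\Big)^{2/5},$$
and
$$\kappa=\Big(\frac{3\pi r}{2N}\Big)^{2/3},\qquad \Lambda=\frac{\rho UP^4N^2}{8r}.$$
For ten classes, balanced pairs and $P=0.1$, we have $c_*\approx0.26$.

For $0<x\le1$, let
$$\mu=\frac2x+3x^{2/3},\qquad f(s)=\frac{\mu-5s^{2/3}}{2}\,\mathbf 1[0\le s\le x].$$
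Then $f\ge0$ and $\int f=1$. Set
$$\Psi(x)=\int f^2=\frac1x+\frac37x^{7/3},$$
$$\Phi(x)=\int(5s^{2/3}f+f^2)=\mu-\Psi(x)=\frac1x+3x^{2/3}-\frac37x^{7/3}.$$
For $1<x\le\infty$, give $\mu,f,\Psi,\Phi$ their values at $x=1$. These are $5$, $\frac52(1-s^{2/3})_+$, $\frac{10}7$ and $\frac{25}7$.

**Theorem 1.** *Assume (1), and let $D/r\to x\in(0,\infty]$. With probability tending to one, $L$ attains its minimum over $(\mathbb R^D)^N$, and the following hold uniformly over all global minimizers.*

*(a) The optimal loss is*
$$\min L=L^\circ-\sigma NP^2+\big(\Phi(x)+o(1)\big)\Lambda .$$

*(b) The within-class spectrum satisfies*
$$\sum_{i\ge1}\Big|\lambda_i-\frac{P^2}{2r}f(i/r)\Big|=o(1).$$

*(c) The distances satisfy*
$$\frac1{N^2}\sum_{u\ne v}(d_{uv}^2-p_{uv}^2)^2=\frac{P^4\Psi(x)+o(1)}{r}.$$

*(d) If $x\ge1$, let $Y^*=(\rho U)^{-1}\big(W-\sigma(2-\kappa)I\big)_+$, where the positive part is taken on eigenvalues. Then*
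$$\frac1{N^2}\sum_{u\ne v}(d_{uv}^2-p_{uv}^2+2Y^*_{uv})^2=o(1/r).$$

**Corollary 1.1.** *If $x\ge1$ and $0\le s\le1$, the top $\lfloor sr\rfloor$ principal components carry a fraction $\frac12(5s-3s^{5/3})+o(1)$ of the within-class variance. For every $x$, the predictions disagree with the clean labels on a fraction $O(1/r)$ of all pairs, and the training error is $P+o(1)$.*

For $x<1$ we have $\Phi'(x)=-(x^{-1}-x^{2/3})^2$. Hence $\Phi(x)-\Phi(1)\sim\frac{25}{27}(1-x)^3$ as $x\uparrow1$, and the transition is of third order. For fixed $\varepsilon>0$, no output layer of size at most $(1-\varepsilon)r$ attains the unrestricted optimum. On the other hand, $r$ directions contain all but $o(1)$ of the within-class variance of an unrestricted minimizer.

**Origin of the exponent.** We first explain the mechanism informally. Complete proofs are in the Supplementary Material.

Near the ideal distances, each class lies on a sphere of radius $P/\sqrt2$, which fixes $\operatorname{tr}X\approx NP^2/2$. Up to a constant, the loss then behaves like
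$$\langle 2\sigma I-W,X\rangle+\tfrac{\rho U}2\|X\|_F^2 .$$

The first term rewards alignment with the top eigenvectors of the noise. The $m$-th eigenvalue of $W$ lies about $\sigma(m/N)^{2/3}$ below the spectral edge $2\sigma$. Spreading $X$ over $m$ directions therefore costs about $N\sigma(m/N)^{2/3}$.

The second term penalizes fluctuations of the distances and is about $\rho N^2/m$. The two costs balance at $m\asymp\rho^{3/10}N^{7/10}$.

Three points need proof.

1. The loss is not quadratic, and as a function of squared distances it is curved only on $E_-$. We need a comparison that is uniform over embeddings chosen after the noise is seen.
2. The curvature differs within and across classes. It reduces to the single constant $U$ because the edge eigenvectors are spread evenly over the classes.
3. For $D<r$ the problem is not convex. We handle this by expanding the loss around a spectral truncation of the minimizer itself.

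## 4 Discussion and conclusions

PLN and SLN lead to different geometries on a dense similarity graph. SLN can be fitted in one dimension. Under PLN, the minimizer recovers almost all clean pair labels, but it also uses polynomially many dimensions to fit the noise. The number of these dimensions grows with the density as $\rho^{3/10}$. Since $c_*\asymp P^{3/10}$ for small $P$, it decreases only slowly as the labels get cleaner.

**Limitations.** We study global minimizers with free embeddings. We make no claim about gradient descent or unseen images. The number $r$ is an effective dimension: the exact rank of an unrestricted minimizer is at least $(1-o(1))r$, but we do not exclude further directions of vanishing total variance. Condition (1) excludes the bounded-degree graphs used in the experiments of [1].

**Outlook.** At the boundary $\rho\approx N^{-3/7}$, the dimension $r$ is comparable to the number of pairs per image, and the error terms of order $N$ in our proof become comparable to $\Lambda$. Whether the law persists below this density is open. So is the corresponding question for the cosine embedding loss.

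## References

1. N. Fonseca, V. Guidetti. Generalizing similarity in noisy setups: the DIBS phenomenon. arXiv:2201.12803.
2. R. Hadsell, S. Chopra, Y. LeCun. Dimensionality reduction by learning an invariant mapping. CVPR, 2006.
3. V. Papyan, X. Y. Han, D. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. PNAS, 2020.
4. D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. 2020.
5. F. Graf, C. Hofer, M. Niethammer, R. Kwitt. Dissecting supervised contrastive learning. arXiv:2102.08817.
6. D. A. Nguyen, R. Levie, J. Lienen, E. Hüllermeier, G. Kutyniok. Memorization-dilation: modeling neural collapse under noise. ICLR, 2023.
7. N. Le, J.-M. Odobez. Theoretical guarantees of deep embedding losses under label noise. arXiv:1812.02676.
8. D. Avdiukhin, V. Chatziafratis, O. Fischer, G. Yaroslavtsev. Embedding dimension of contrastive learning and $k$-nearest neighbors. NeurIPS, 2024.
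9. D. Arvanitakis, V. Chatziafratis, Y. Luo. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.
10. A. Barvinok, Discrete Comput. Geom. 13, 1995; G. Pataki, Math. Oper. Res. 23, 1998.
11. S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.
12. J. de Leeuw, P. Groenen, P. Mair. Full-dimensional scaling. 2016.
13. A. Buja, B. Logan, J. Reeds, L. Shepp. Inequalities and positive-definite functions arising from a problem in multidimensional scaling. Ann. Statist., 1994.
14. S. Damrich, D. Kobak. Stochastic non-metric MDS for noisy high-dimensional data. arXiv:2611.28985.
15. C. Deng, J. Gao, K. Lu, F. Luo, H. Sun, C. Xin. Neuc-MDS: non-Euclidean multidimensional scaling through bilinear forms. arXiv:2411.10889.
16. J. Y. Hwang, J. O. Lee, W. Yang. Local law and Tracy–Widom limit for sparse stochastic block models. Bernoulli, 2020; arXiv:1903.02179.
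17. G. Cipolloni, L. Erdős, D. Schröder. Eigenstate thermalization hypothesis for Wigner matrices. Comm. Math. Phys., 2021.
18. N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. NeurIPS, 2010.
19. W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.

## A Supplementary Material

**Table of contents.** A.1 Scales and an exact expansion. A.2 The edge of the noise spectrum. A.3 Uniform control of the loss. A.4 Lower bound. A.5 Upper bound. A.6 End of the proof.

Constants $c,C>0$ depend only on fixed parameters. Unless stated otherwise, assertions hold on events whose probability tends to one. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The entrywise product is denoted by $\circ$.

### A.1 Scales and an exact expansion

Put
$$q=\sqrt{\rho N},\qquad \alpha=\frac{NP^2}{2r},\qquad H=W/\sigma,\qquad \Gamma=(2I-H)/\kappa .$$
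The definitions give
$$\sigma\kappa\alpha=\frac{5\Lambda}{r},\qquad \frac{\rho U\alpha^2}{2}=\frac\Lambda r,\qquad \sigma\asymp q,\qquad \kappa^{3/2}\asymp\frac rN .\tag{2}$$

We have $\kappa\asymp(\rho N)^{1/5}N^{-2/5}\to0$. By (1),
$$q\kappa\asymp\Lambda/N\asymp(\rho N)^{7/10}N^{-2/5}\ge N^{7\varepsilon_0/10},\qquad N\kappa^3\ge cN^{1/7}.$$
Hence, for some $c_0>0$,
$$q^{-1}+(N\kappa)^{-1/2}\le N^{-c_0}\kappa,\qquad \Lambda\ge N^{1+c_0}.\tag{3}$$

For a configuration $z$ and all $u,v$, set
$$t_{uv}=d_{uv}^2-p_{uv}^2,\qquad \varphi_{uv}=\frac{(d_{uv}-p_{uv})^2}{p_{uv}}-(d_{uv}-1)_+^2 .$$
In particular $t_{uu}=-P^2$. Dropping indices, we have the identities
$$d^2=p^2+t,\qquad (1-d)_+^2=(1-p)^2+(1-1/p)t+\varphi .$$
Therefore
$$\mathcal E(z):=L(z)-L^\circ+\sigma NP^2=\tfrac12\langle W,t\rangle+\sigma NP^2+\sum_{E_-}\varphi_{uv}.\tag{4}$$

For $d$ in a bounded interval,
$$ct^2\le\varphi\le Ct^2,\qquad\text{and}\qquad \varphi=\frac{t^2}{4p^3}\big(1+O(|t|)\big)\ \text{ as }t\to0 .\tag{5}$$
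The lower bound follows from $(d-1)_+\le|d-p|$ and $p\le1-P$.

Finally, define
$$\mathcal Q(z)=\sum_{u<v}\rho_{uv}p_{uv}\varphi_{uv},\qquad w_{uv}=\frac{\rho_{uv}}{\rho\, p_{uv}^2},$$
with the convention $\rho_{uu}=a\rho$.

### A.2 The edge of the noise spectrum

Write $\xi\prec\zeta$ if, for all fixed $\varepsilon,K>0$ and all large $N$, $\Pr(\xi>N^\varepsilon\zeta)\le N^{-K}$. We use the following consequence of Theorems 2.6 and 2.8 of [16] and the operator norm bound that follows them.

**Local law.** *Let $H$ be real symmetric, with zero diagonal and independent centered entries above it. Suppose that:*

- *the law of $H_{uv}$ depends only on whether $u,v$ lie in the same one of $k$ equal blocks;*
- *the variances are of order $1/N$ and sum to one in each row;*
- *$\mathbb E|H_{uv}|^j\le C^j/(Nq^{j-2})$ for $j\ge2$, where $N^c\le q\le N^{1/2}$.*

*Let $G(\omega)=(H-\omega)^{-1}$ and $m=N^{-1}\operatorname{tr}G$. Let $m_{\rm sc}$ be the Stieltjes transform of the semicircle law. For fixed $\ell>0$, uniformly in $|\operatorname{Re}\omega|<3$ and $N^{-1+\ell}\le\eta=\operatorname{Im}\omega\le3$,*
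$$|m-m_{\rm sc}|\prec\frac1q+\frac1{N\eta},\qquad \max_{u,v}|G_{uv}-\delta_{uv}m|\prec\frac1q+\frac1{\sqrt{N\eta}} .$$
*Moreover, $(\|H\|-2)_+\prec q^{-2}+N^{-2/3}$.*

The statements in [16] are sharper. They use a corrected semicircle law, whose transform is $m_{\rm sc}+O(1/q)$ and whose edge is $2+O(q^{-2})$. Our matrix $H=W/\sigma$ satisfies the hypotheses.

Let $\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of $\Gamma$.

**Lemma 1.** *For every fixed $F\in C_c^\infty(\mathbb R)$,*
$$\operatorname{tr}F(\Gamma)=r\Big(\int_0^\infty F(s^{2/3})\,ds+o(1)\Big),\qquad \max_{u,v}\Big|F(\Gamma)_{uv}-\frac{\delta_{uv}}N\operatorname{tr}F(\Gamma)\Big|=o(\kappa^2).$$
*Also $\|\Gamma\|\le5/\kappa$, and $\gamma_i=(i/r)^{2/3}+o(1)$ uniformly for $i\le Cr$.*

*Proof.* Let $g(y)=F((2-y)/\kappa)$. For any fixed $j$, the function $g$ has an almost analytic extension $\tilde g$, supported within $C\kappa$ of the point $2$, with
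$$|\bar\partial\tilde g|\le C_j\kappa^{-1}(|\eta|/\kappa)^j .$$
The Helffer–Sjöstrand formula gives
$$F(\Gamma)=\frac1\pi\int\bar\partial\tilde g(\omega)\,G(\omega)\,d^2\omega .$$

On $|\eta|<N^{-c_0/2}\kappa$, use $\|G\|\le1/|\eta|$. This region contributes an arbitrarily large negative power of $N$ once $j$ is large. On the remaining region, use the local law.

The entrywise error is then $\prec\kappa(q^{-1}+(N\kappa)^{-1/2})$, which is $o(\kappa^2)$ by (3). In the same way, $N^{-1}\operatorname{tr}F(\Gamma)$ differs from the semicircle integral of $g$ by $o(\kappa^2)$.

For bounded $\gamma\ge0$, the semicircle density at $2-\kappa\gamma$ is $(1+O(\kappa))\sqrt{\kappa\gamma}/\pi$. Since $N\kappa^{3/2}/\pi=3r/2$, the substitution $\gamma=s^{2/3}$ gives the trace formula.

The norm bound and (3) give $\|\Gamma\|\le5/\kappa$ and $\gamma_1\ge-o(1)$. Approximating indicators by smooth functions shows that, for fixed $\gamma\ge0$, there are $r\gamma^{3/2}+o(r)$ eigenvalues below $\gamma$. This proves the last claim. ∎

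Fix $M\ge1$, and let $\Pi$ be the spectral projector of $\Gamma$ on $(-\infty,M]$. Its rank is $O(r)$. Call a symmetric matrix $Y$ *admissible* if
$$0\preceq Y\preceq M\alpha\Pi .$$
An admissible matrix satisfies $\|Y\|_F^2\le CN^2/r$.

**Lemma 2.** *The following hold uniformly over admissible $Y$.*

*(i) For every fixed $\delta>0$, $\ \sum_{u,v:\,|Y_{uv}|>\delta}Y_{uv}^2=o(N^2/r)$.*

*(ii) $w\circ Y=UY+Y'$, where $Y'\succeq0$, $\|Y'\|\le C\alpha$ and $\langle Y',Y\rangle=o(N^2/r)$.*

*Proof.* (i) Choose $F\ge0$ in $C_c^\infty$ with $F=1$ on $[-1,M]$. Then $\Pi\preceq F(\Gamma)$.

The $u$-th column $y$ of $Y$ satisfies $y=\Pi y$ and
$$|y|^2\le M^2\alpha^2\Pi_{uu}\le CN/r .$$
So the set $S=\{v:|y_v|>\delta\}$ has size $O(N/r)=O(\kappa^{-3/2})$. By Lemma 1, the corresponding principal submatrix satisfies
$$\|\Pi_{SS}\|\le Cr/N+|S|\,o(\kappa^2)=o(1).$$
Thus $\sum_{v\in S}y_v^2\le\|\Pi_{SS}\|\,|y|^2=o(N/r)$. Sum over $u$.

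(ii) As a $k\times k$ matrix indexed by classes,
$$w=U\mathbf 1\mathbf 1^\top+\Big(\frac a{P^2}-\frac b{(1-P)^2}\Big)\Big(I-\frac1k\mathbf 1\mathbf 1^\top\Big).$$
The scalar coefficient in the second term is positive. Hence
$$Y'=\sum_{j=1}^{k-1}A_jYA_j ,$$
where each $A_j$ is a bounded deterministic diagonal matrix that is constant on classes and has trace zero. This proves the first two assertions.

For such a matrix $A$, positive semidefiniteness gives $\operatorname{tr}(AYAY)\le M^2\alpha^2\operatorname{tr}(A\Pi A\Pi)$. It remains to show that $\operatorname{tr}(A\Pi A\Pi)=o(r)$.

Let $G=G(2+i\kappa)$ and $T=\operatorname{Im}G=\kappa^{-1}(I+\Gamma^2)^{-1}$. Then $\Pi\preceq C\kappa T$. By the local law, (3) and the Ward identity, for all $u$,
$$G_{uu}=-1+O(\sqrt\kappa),\qquad \sum_v|G_{uv}|^2=\frac{\operatorname{Im}G_{uu}}{\kappa}\le C\kappa^{-1/2}.\tag{6}$$
The failure probability in (6) is smaller than any power of $N$. All quantities below are polynomially bounded, so this failure does not affect the expectations.

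Fix $u$. Let $G^{(u)}$ be the resolvent of $H$ with row and column $u$ removed. For $v,l\ne u$, the Schur complement identities give
$$g_v:=\sum_{l\ne u}H_{ul}G^{(u)}_{lv}=-\frac{G_{uv}}{G_{uu}},\qquad G^{(u)}_{lv}=G_{lv}-\frac{G_{lu}G_{uv}}{G_{uu}} .$$
Put $s_{ul}=\mathbb EH_{ul}^2$. By (6),
$$\sum_{v\ne u}|g_v-G_{uv}|^2=o(\kappa^{-1/2}),\qquad \sum_{l,v\ne u}s_{ul}|G^{(u)}_{lv}-G_{lv}|^2\le\frac C{N\kappa}=o(\kappa^{-1/2}).$$

Row $u$ is independent of $G^{(u)}$, so
$$\mathbb E(\operatorname{Im}g_v)^2=\sum_{l\ne u}s_{ul}\,\mathbb E(\operatorname{Im}G^{(u)}_{lv})^2 .$$
Combine the last two displays using Cauchy–Schwarz and (6). The terms with $v=u$ contribute $O(1)$. We obtain, uniformly in $u$,
$$\mathbb E\sum_vA_{vv}T_{uv}^2=\mathbb E\sum_{l,v}s_{ul}A_{vv}T_{lv}^2+o(\kappa^{-1/2}).\tag{7}$$

Let $s_{\rm in}$ and $s_{\rm out}$ be the variances within and across classes. Since $A$ has trace zero,
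$$\sum_uA_{uu}s_{ul}=\theta A_{ll},\qquad \theta=s_{\rm in}(N/k-1)-s_{\rm out}N/k\le1-c .$$
Multiply (7) by $A_{uu}$ and sum over $u$. This gives
$$(1-\theta)\,\mathbb E\operatorname{tr}(ATAT)=o(N\kappa^{-1/2}).$$
The trace is nonnegative, so Markov's inequality applies. Therefore
$$\operatorname{tr}(A\Pi A\Pi)\le C\kappa^2\operatorname{tr}(ATAT)=o(N\kappa^{3/2})=o(r).\qquad∎$$

### A.3 Uniform control of the loss

**Lemma 3.** *There is a constant $B\ge2$ such that, for every $D$, the loss has a global minimizer and every global minimizer has diameter at most $B$.*

*Proof.* By (1), $\rho^2N\ge N^{1/7}$. Chernoff's bound therefore gives two facts. Every vertex has degree of order $\rho N$ in each of $E_+$ and $E_-$. Any two vertices have at least $c\rho^2N$ common neighbors in $E_+$.

In particular $E_+$ is connected. So $L$ is coercive modulo translations and attains its minimum.

Each term indexed by $E_-$ is $2$-Lipschitz in $z_u$. At a minimizer, it follows that
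$$\Big|\sum_{v:\,uv\in E_+}(z_u-z_v)\Big|\le\deg_{E_-}(u).$$
Let $R$ be the transition matrix of the simple random walk on $E_+$. The last inequality gives $\max_u|z_u-(Rz)_u|\le C$, and hence $\max_u|z_u-(R^2z)_u|\le2C$.

We have $(R^2)_{uv}\ge c/N$ for $u\neq v$, so any two rows of $R^2$ share mass at least $c/2$. Thus
$$\operatorname{diam}z\le(1-c/2)\operatorname{diam}z+4C .\qquad∎$$

**Lemma 4.** *Fix $\varepsilon>0$. Simultaneously for all configurations of diameter at most $B$, in any dimension,*
$$\Big|\sum_{E_-}\varphi_{uv}-\mathcal Q(z)\Big|\le\varepsilon\mathcal Q(z)+N\log^4N .$$

*Proof.* On bounded intervals, $\sqrt{\varphi_{uv}}$ is a bounded Lipschitz function of $d_{uv}$. Fix a small $\tau>0$. Use the levels $s_j=(1+\tau)^jN^{-1/2}$, $j\ge0$, stopping at the first level above the largest possible value of $\sqrt\varphi$. There are $O_\tau(\log N)$ levels.

Fix $j$. The Johnson–Lindenstrauss lemma [19] maps $z$ into dimension $O_\tau(s_j^{-2}\log N)$ while changing every distance by at most $c\tau s_j$. Translate one point to the origin and round all coordinates to multiples of $N^{-3}$. The resulting configuration $z'$ satisfies
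$$\big|\sqrt{\varphi_{uv}(z')}-\sqrt{\varphi_{uv}(z)}\big|\le\tau s_j\quad\text{for all }u,v .$$
It belongs to a deterministic family of size at most $e^{h_j}$, where $h_j=C_\tau Ns_j^{-2}\log^2N$.

Let $S_j$ be the set of pairs with $\sqrt{\varphi_{uv}(z')}>s_j$. For a fixed set $S$ of pairs, put $\nu(S)=\sum_S\rho_{uv}p_{uv}$. Bernstein's inequality gives
$$\big|\,|S\cap E_-|-\nu(S)\big|\le\tau\nu(S)+Ch_j/\tau\tag{8}$$
with probability at least $1-2e^{-2h_j}$. By a union bound, (8) holds for every $j$ and every possible $S_j$.

Now define
$$\tilde\varphi_{uv}=\sum_j(s_{j+1}^2-s_j^2)\,\mathbf 1[uv\in S_j].$$
A pair belongs to $S_j$ if $\sqrt{\varphi_{uv}(z)}>(1+\tau)s_j$. It does not belong to $S_j$ if $\sqrt{\varphi_{uv}(z)}\le(1-\tau)s_j$. Telescoping gives
$$|\tilde\varphi_{uv}-\varphi_{uv}|\le C\tau\varphi_{uv}+C/N .$$

Sum (8) with weights $s_{j+1}^2-s_j^2$. The additive errors total $O_\tau(N\log^3N)$. Replacing $\tilde\varphi$ by $\varphi$ costs a factor $1+O(\tau)$ and an additive $O(N)$. Choosing $\tau$ small proves the lemma. ∎

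### A.4 Lower bound

For a matrix $Y$, write $\hat Y=Y/\alpha$.

**Lemma 5.** *Let $z$ have diameter at most $B$, and let $Y$ be admissible. Put $\beta=\sqrt r\,\|t+2Y\|_F/N$. Uniformly in $z$ and $Y$,*
$$\frac{\mathcal E(z)}\Lambda\ge\mu+\frac1r\Big(\langle5\Gamma-\mu I,\hat X\rangle+2\langle\hat Y,\hat X\rangle-\|\hat Y\|_F^2\Big)+c\beta^2-o(1),\tag{9}$$
*and $\operatorname{tr}\hat X=r+O((1+\beta)\sqrt r)$.*

*Proof.* By admissibility,
$$\|t\|_F\le C(1+\beta)N/\sqrt r .\tag{10}$$

*The linear term.* Let $J$ be the orthogonal projector onto vectors with mean zero on every class. The matrix $(p_{uv}^2)$ is constant on blocks, so $JtJ=-2X$. Thus
$$t=-2X+K,\qquad \operatorname{rank}K\le2k,\qquad \|K\|_*\le C\|t\|_F .$$
Taking traces gives $\operatorname{tr}X=\frac12NP^2+\frac12\operatorname{tr}K$. With (10), this proves the assertion about $\operatorname{tr}\hat X$.

Since $W=2\sigma I-\sigma\kappa\Gamma$,
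$$\tfrac12\langle W,t\rangle+\sigma NP^2=\sigma\kappa\langle\Gamma,X\rangle+\tfrac12\langle W,K\rangle-\sigma\operatorname{tr}K .$$
The last two terms are $O(\sigma\|t\|_F)=O((1+\beta)\sqrt{N\Lambda})$. By (3), this is $o(\Lambda)(1+\beta)$. Using (2) and the trace estimate, we obtain
$$\tfrac12\langle W,t\rangle+\sigma NP^2=\mu\Lambda+\frac\Lambda r\langle5\Gamma-\mu I,\hat X\rangle+o(\Lambda)(1+\beta).\tag{11}$$

*The nonlinear term.* By (5) and (10), $\mathcal Q\le C\Lambda(1+\beta^2)$. Lemma 4 and (3) therefore give
$$\sum_{E_-}\varphi_{uv}\ge\mathcal Q-o(\Lambda)(1+\beta^2).\tag{12}$$

We next use a scalar inequality. There is $c>0$ such that, for each $\varepsilon>0$, some $\delta>0$ satisfies
$$p\varphi\ge\frac{2st-s^2}{4p^2}+c(t-s)^2-\varepsilon s^2\qquad(|s|\le2\delta,\ 0\le d\le B).\tag{13}$$
To see this, choose a small $\delta_1>0$.

- If $|t|\le\delta_1$, then (5) gives $4p^3\varphi-2st+s^2\ge(t-s)^2-C\delta_1t^2$. Now use $t^2\le2(t-s)^2+2s^2$.
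- If $|t|>\delta_1$, use $\varphi\ge ct^2$ and take $\delta$ much smaller than $\delta_1$.

Let $Y^\delta$ be obtained from $Y$ by setting to zero the diagonal and all entries of modulus greater than $\delta$. By Lemma 2(i) and $N=o(N^2/r)$,
$$\|Y-Y^\delta\|_F^2=o(N^2/r).$$
Apply (13) with $s=-2Y^\delta_{uv}$, multiply by $\rho_{uv}$, and sum over $u<v$. Then replace $Y^\delta$ by $Y$, using Cauchy–Schwarz and (10). The diagonal of $t$ has squared norm $O(N)$ and is negligible. We get
$$\mathcal Q\ge-\frac\rho2\langle w\circ Y,t+Y\rangle+c\Lambda\beta^2-(C\varepsilon+o(1))\Lambda(1+\beta^2).$$

By Lemma 2(ii) and $X\succeq0$,
$$-\langle w\circ Y,t\rangle=2\langle w\circ Y,X\rangle-\langle w\circ Y,K\rangle\ge2U\langle Y,X\rangle-C\alpha\|t\|_F ,$$
and
$$\langle w\circ Y,Y\rangle=U\|Y\|_F^2+o(N^2/r).$$
Also $\rho\alpha\|t\|_F=O(\Lambda(1+\beta)/\sqrt r)$. Since $\varepsilon$ is arbitrary, (2) yields
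$$\mathcal Q\ge\frac\Lambda r\big(2\langle\hat Y,\hat X\rangle-\|\hat Y\|_F^2\big)+c\Lambda\beta^2-o(\Lambda)(1+\beta^2).$$
Combine this with (4), (11) and (12). Decreasing $c$ absorbs the terms $o(1)\beta^2$. ∎

We now apply Lemma 5 to a minimizer in $\mathbb R^D$, with $M=\mu+1$.

Let $Z=\Pi\hat X\Pi$, with eigenvalues $\zeta_1\ge\zeta_2\ge\cdots\ge0$. Only $O(r)$ of them are nonzero, and $\zeta_i=0$ for $i>D$. Define $\hat Y$ by replacing each eigenvalue $\zeta_i$ of $Z$ with $\min(\zeta_i,M)$. Then $Y=\alpha\hat Y$ is admissible, and
$$2\langle\hat Y,\hat X\rangle-\|\hat Y\|_F^2=\sum_i\psi(\zeta_i),\qquad \psi(\zeta)=\begin{cases}\zeta^2,&\zeta\le M,\\2M\zeta-M^2,&\zeta>M.\end{cases}$$

The projector $\Pi$ commutes with $\Gamma$, and $5\Gamma-\mu I\succeq I$ on the complement of its range. Von Neumann's trace inequality therefore gives
$$\langle5\Gamma-\mu I,\hat X\rangle\ge\sum_i(5\gamma_i-\mu)\zeta_i+\operatorname{tr}\big((I-\Pi)\hat X\big).$$

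Set $f_i=\frac12(\mu-5\gamma_i)_+$ for $i\le D$, and $f_i=0$ otherwise. By Lemma 1, $f_i\le M-1$ and
$$\sum_i|f_i-f(i/r)|=o(r),\qquad \sum_if_i^2=r(\Psi(x)+o(1)).\tag{14}$$
For every $i$,
$$(5\gamma_i-\mu)\zeta_i+\psi(\zeta_i)\ge\psi(\zeta_i)-2f_i\zeta_i\ge-f_i^2+\min\big\{|\zeta_i-f_i|,\,|\zeta_i-f_i|^2\big\}.$$
The last inequality is checked separately for $\zeta_i\le M$ and $\zeta_i>M$, using $f_i\le M-1$ in the second case.

Since $\mu-\Psi=\Phi$, inequality (9) becomes
$$\frac{\mathcal E(z)}\Lambda\ge\Phi(x)+\frac1r\sum_i\min\big\{|\zeta_i-f_i|,|\zeta_i-f_i|^2\big\}+\frac1r\operatorname{tr}\big((I-\Pi)\hat X\big)+c\beta^2-o(1).\tag{15}$$

### A.5 Upper bound

Fix $\varepsilon>0$. Choose a smooth $F\ge0$ with compact support in $(-1,\min(x,1)^{2/3})$, such that $\tilde f(s)=F(s^{2/3})$ satisfies
$$\int_0^\infty\tilde f=1,\qquad \int_0^\infty(5s^{2/3}\tilde f+\tilde f^2)\le\Phi(x)+\varepsilon .$$
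This is possible by approximating $f$ in $L^2$ and normalizing.

Put
$$Y=\frac{NP^2}{2}\,\frac{F(\Gamma)}{\operatorname{tr}F(\Gamma)} .$$
By Lemma 1, $Y$ is admissible for a large enough fixed $M$, and it has rank at most $D-k$. Since $\alpha\asymp\kappa^{-3/2}$, the same lemma gives
$$\max_{u,v}\big|Y_{uv}-\tfrac{P^2}2\delta_{uv}\big|=o(\sqrt\kappa).$$

Let $\Theta$ be the positive diagonal matrix for which $\tilde Y=\Theta Y\Theta$ has constant diagonal $P^2/2$. Then $\|\Theta-I\|=o(\sqrt\kappa)$. Choose vectors $y_u\in\mathbb R^{D-k}$ with Gram matrix $\tilde Y$.

Assign to the classes the vertices of a regular simplex in $\mathbb R^{k-1}$ with squared side $1-2P$. Let $z_u$ be the concatenation of $y_u$ with the vertex of its class. Since $P^2+1-2P=(1-P)^2$,
$$t_{uv}=-2\tilde Y_{uv}=o(1)\qquad\text{uniformly for }u\ne v .$$
In particular $\operatorname{diam}z\le2$.

*The linear term.* The matrix $W$ has zero diagonal and $\operatorname{tr}\tilde Y=NP^2/2$. Hence
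$$\tfrac12\langle W,t\rangle+\sigma NP^2=\sigma\kappa\langle\Gamma,\tilde Y\rangle .$$
We have $0\preceq\Gamma+I\preceq(6/\kappa)I$, so
$$\big\|(\Gamma+I)^{1/2}(\Theta-I)Y^{1/2}\big\|_F=o(\sqrt N),\qquad \big\|(\Gamma+I)^{1/2}Y^{1/2}\big\|_F=O(\sqrt N).$$
Together with $\operatorname{tr}\tilde Y=\operatorname{tr}Y$, these give $\langle\Gamma,\tilde Y\rangle=\langle\Gamma,Y\rangle+o(N)$. By (2), the linear term is therefore
$$\frac{5\Lambda}r\langle\Gamma,\hat Y\rangle+o(\Lambda).$$

*The nonlinear term.* By (5), Lemma 2(ii) and (2),
$$\mathcal Q(z)\le(1+o(1))\frac\rho2\langle w\circ Y,Y\rangle=\frac\Lambda r\|\hat Y\|_F^2+o(\Lambda).$$
By Lemma 4, the same upper bound holds for $\sum_{E_-}\varphi_{uv}$.

Finally, apply Lemma 1 to the functions $F(\gamma)$, $\gamma F(\gamma)$ and $F(\gamma)^2$. This gives
$$\frac{\mathcal E(z)}\Lambda\le\int_0^\infty(5s^{2/3}\tilde f+\tilde f^2)+o(1)\le\Phi(x)+\varepsilon+o(1).\tag{16}$$

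### A.6 End of the proof

**Proof of Theorem 1.** Minimizers exist by Lemma 3. Since $\varepsilon$ is arbitrary, (15) and (16) prove (a).

They also show that each nonnegative remainder in (15) is $o(1)$, uniformly over minimizers. The sum in (15) has $O(r)$ nonzero terms, so Cauchy–Schwarz gives
$$\sum_i|\zeta_i-f_i|=o(r),\qquad \operatorname{tr}\big((I-\Pi)\hat X\big)=o(r),\qquad \beta=o(1).\tag{17}$$

(b) By Lemma 5, $\operatorname{tr}\hat X=r+o(r)$. Hence
$$\|\hat X-Z\|_*\le2\sqrt{\operatorname{tr}\hat X\cdot\operatorname{tr}((I-\Pi)\hat X)}=o(r).$$
By the Lidskii–Mirsky inequality, the ordered eigenvalues of $\hat X$ and $Z$ are at $\ell^1$ distance $o(r)$. Combine this with (14) and (17), and multiply by $\alpha/N=P^2/(2r)$.

(c) By (14) and (17), the matrix $\hat Y$ of Section A.4 satisfies
$$\|\hat Y\|_F^2=\sum_i\min(\zeta_i,M)^2=r(\Psi(x)+o(1)).$$
Since $\beta=o(1)$,
$$\|t\|_F^2=4\alpha^2\|\hat Y\|_F^2+o(N^2/r)=\big(P^4\Psi(x)+o(1)\big)N^2/r .$$
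The diagonal of $t$ contributes only $O(N)$.

(d) Here $\mu=5$. By (2), $\hat Y^*=\frac52(I-\Gamma)_+$, so $Y^*$ is admissible with $M=6$. Moreover,
$$5\Gamma-5I+2\hat Y^*\succeq0,\qquad \|\hat Y^*\|_F^2=\big(\tfrac{10}7+o(1)\big)r .$$
Applying (9) with $Y=Y^*$ gives $\mathcal E/\Lambda\ge\frac{25}7+c\beta^2-o(1)$. By (a), $\beta=o(1)$, which is the assertion. ∎

**Proof of Corollary 1.1.** The first assertion follows from (b), because
$$\int_0^s\tfrac52(1-y^{2/3})\,dy=\tfrac12(5s-3s^{5/3}).$$

If the prediction on $uv$ disagrees with the clean label, then $|d_{uv}-p_{uv}|\ge\frac12-P$. Hence $|t_{uv}|\ge P(\frac12-P)$. By (c), there are $O(N^2/r)$ such pairs.

Condition (1) implies $\rho r\to\infty$, so these pairs form a vanishing fraction of the $\Theta(\rho N^2)$ training pairs. On every other training pair, the prediction disagrees with the training label exactly when that label was flipped. The fraction of flipped labels is $P+o(1)$. ∎
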